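# Compressing Branch-and-Bound Trees: Optimal Hardness and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch-and-bound (BB) tree with empty leaves certifies that a polyhedron has no integer point. Muñoz, Paat and Xavier proved that it is NP-complete to decide whether such a tree can be shrunk by pruning it or by substituting one disjunction for a subtree. We strengthen this theorem in two ways. First, it is NP-hard to distinguish trees that compress to three nodes from trees that have minimum size among *all* BB trees. Second, if two disjunctions may be changed while the subtrees below them are kept, then compression is *undecidable*. This holds in a fixed dimension and for a fixed input tree of variable disjunctions. Consequently, the minimum size of a BB tree is not computable, even for binary programs with a fixed number of variables.

## 1 Introduction

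Let $\mathcal P\subseteq\mathbb R^n$ be a rational polyhedron, let $c\in\mathbb Q^n$, and take the integer program
$$\min\{c^\top x:\ x\in\mathcal P\cap\mathbb Z^n\}.$$
A **branch-and-bound (BB) tree** subdivides $\mathcal P$ recursively by disjunctions $(\pi^\top x\le\pi_0)\vee(\pi^\top x\ge\pi_0+1)$ with $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$. The linear programs at its leaves together prove a dual bound. Solvers mostly use *variable disjunctions*, where $\pi$ is a unit vector, although general disjunctions can give much smaller trees.

Muñoz, Paat and Xavier [13] proposed using general disjunctions to shrink a tree after it has been built. Their tree compression problem (TCP) permits deleting the descendants of a node, or substituting a single disjunction for them. They prove that (TCP) is NP-complete when $c=0$ [13, Theorem 1]. They also construct a tree with at least $2^{n+1}-1$ nodes whose compressions all have at least $(2^n-1)/n$ nodes, although seven nodes suffice for the same bound [13, Theorem 2].

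These results leave two questions. Does compression become easier when the possible gain is very large? And how hard is it when new disjunctions may have subtrees below them?

**Related work.** The hardness proof in [13] starts from the theorem of Mahajan and Ralphs [11] that it is NP-complete to recognize polyhedra refuted by one disjunction. For variable disjunctions, Gläser and Pfetsch [7] show that minimum tree size is #P-hard to compute and hard to approximate. For binary programs that minimum is still computable by enumeration.

Trees with general disjunctions are also called stabbing planes proofs [1]. Dadush and Tiwari [4] show that their coefficients can be given polynomial encoding length if the tree may grow by a factor $O(n)$. For Chvátal–Gomory proofs, Cook, Coullard and Turán [3] obtain polynomial encoding length with no increase in the number of cuts. We are not aware of an earlier undecidability result for the size of BB trees.

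We use several known tools. Hiding sets are due to Kaibel and Weltge [9], and arguments of this kind bound the size of BB trees in [5, 7]. We also use a product formula of Gläser and Pfetsch [8], Dinur's hardness theorem for shortest lattice vectors [6], and an argument of A. and K. Bezdek [2] on successive cuts of a convex body.

**Contributions.** Section 2 adds an *exchange* operation, which changes the disjunction at one node and keeps all the others. Our main result is Theorem 3 in Section 4: compression with two exchanges is undecidable, and so is the question of whether a given tree is smallest. The number two is sharp, because the problem with one exchange is NP-complete (Proposition 1). We deduce that the coefficients of smallest BB trees have no computable bound. Hence the growth in [4] cannot be removed altogether, and the theorem of [3] has no analogue for BB trees.

Section 3 sharpens both theorems of [13] in their original model. Theorem 1 turns NP-hardness into the widest possible gap: three nodes versus a tree that is already smallest. Theorem 2 gives a tree with $2^{n+1}-1$ nodes that has no compression at all, although five nodes suffice.

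## 2 Tree compression problems

A **branching function** is a map $f(p)=\pi^\top p-\pi_0$ with $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$. In a BB tree, each non-leaf node $v$ carries a branching function $f_v$ and has two children, given by $f_v\le0$ and $f_v\ge1$. Passing from $f_v$ to $1-f_v$ only swaps the children.

The **cell** $C(v)$ is the set of points satisfying the inequalities on the path from the root to $v$. We put $\mathcal Q(v)=\mathcal P\cap C(v)$ and call $v$ empty if $\mathcal Q(v)=\emptyset$. Every integer point belongs to exactly one leaf cell. A tree with $k$ leaves has **size** $|T|=2k-1$.

As in the two theorems of [13], we allow all integer directions and take $c=0$. If some leaf is nonempty, the root alone proves the same bound. We therefore assume that all leaves are empty, and call such a tree a **refutation** of $\mathcal P$. Let $\tau(\mathcal P)$ be the least number of leaves in a refutation, with $\tau(\mathcal P)=\infty$ if there is none. Input polyhedra are given by rational inequalities.

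There are three operations at a non-leaf node $v$. The first two are from [13].

- $\mathrm{drop}(T,v)$ deletes the descendants of $v$.
- $\mathrm{replace}(T,v,f)$ deletes the descendants of $v$ and then branches on $f$ at $v$.
- $\mathrm{exchange}(T,v,f)$ sets $f_v:=f$ and keeps all nodes and all other branching functions.

**Definition 1.** Each of the following problems takes a polyhedron $\mathcal P$ and a refutation $T$ of $\mathcal P$.

- **(TCP)** Does one drop or one replace give a smaller refutation?
- **(TCP$_s$)** Can a smaller refutation be reached by drops and at most $s$ exchanges, with every intermediate tree a refutation?
- **(TCP$_*$)** Does $\mathcal P$ have any refutation smaller than $T$?

If $\mathrm{replace}(T,v,f)$ is a refutation, then $0<f<1$ on $\mathcal Q(v)$. The same tree is then reached through refutations by one exchange and at most two drops. Thus a 'yes' answer passes along the list (TCP), (TCP$_1$), (TCP$_2$), …, (TCP$_*$).

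For an example, take the triangle
$$\mathcal S_0=\operatorname{conv}\{(0,\tfrac12),(1,\tfrac12),(\tfrac12,0)\}.$$
Branching on $x_1$ and then on $x_2$ in both children gives a refutation of size seven. Branching on $x_2$ first leaves only the point $(\frac12,0)$, so five nodes suffice. No single disjunction refutes $\mathcal S_0$. Indeed, a branching function with $0<f<1$ on $\mathcal S_0$ would equal $\frac12$ at all three vertices. It would then be constant, which contradicts $f(0)\in\mathbb Z$.

We record two known facts.

**(F1)** Two integer points whose midpoint lies in $\mathcal P$ belong to different leaf cells of every refutation of $\mathcal P$. This is the hiding set argument, and it holds because cells are convex.

**(F2)** For polytopes $\mathcal P$ and $\mathcal P'$, we have $\tau(\mathcal P\times\mathcal P')=\min\{\tau(\mathcal P),\tau(\mathcal P')\}$ [8, Corollary 9].

For $k\ge3$, define
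$$\mathcal R_k=\Big\{z\in[0,\tfrac23]^{k-1}:\ \tfrac13\le\textstyle\sum_j z_j\le1\Big\}.$$
Let $\Pi_k$ be the tree that branches on $z_1,\dots,z_{k-1}$ in turn, always continuing on the side $z_j\le0$. It has $k$ leaves and refutes $\mathcal R_k$. Applying (F1) to $0,e^1,\dots,e^{k-1}$ gives $\tau(\mathcal R_k)=k$.

## 3 Complexity results and lower bounds for one new disjunction

We first show that (TCP) stays hard when the only alternatives are the two extreme ones.

**Theorem 1.** *Fix $k\ge3$. Given a polytope $\mathcal P$ and a refutation $T$ with $k$ leaves that uses only variable disjunctions, it is NP-hard to distinguish the following cases.*

1. *One replace operation at the root compresses $T$ to three nodes.*
2. *$T$ is a smallest refutation of $\mathcal P$.*

For nonempty $\mathcal P$, returning $T$ unchanged approximates the best compression within a factor $|T|/3$. By Theorem 1, no polynomial-time algorithm guarantees a better factor unless P = NP. This remains true if the algorithm may output an arbitrary refutation.

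The proof uses the following adaptation of the argument in [2]. The width of $\mathcal S$ in direction $\pi$ is $\max_{p\in\mathcal S}\pi^\top p-\min_{p\in\mathcal S}\pi^\top p$.

**Lemma 1.** *If a nonempty polytope $\mathcal S$ has width at least $\omega>0$ in every nonzero integer direction, then $\tau(\mathcal S)\ge\omega+1$.*

*Proof.* Take a refutation of $\mathcal S$. Let $\rho(v)$ be the largest $\lambda\ge0$ such that $\mathcal Q(v)$ contains a translate of $\lambda\mathcal S$, with $\rho(v)=0$ if $v$ is empty. We claim that a node $v$ with children $v^-,v^+$ satisfies
$$\rho(v)\le\rho(v^-)+\rho(v^+)+1/\omega.$$
This is clear if $\rho(v)=0$ or $f_v$ is constant.

Otherwise, let $\omega'\ge\omega$ be the width of $\mathcal S$ in the direction of $f_v$. Take a translate of $\rho(v)\mathcal S$ inside $\mathcal Q(v)$. Its image under $f_v$ is an interval $I$ of length $\rho(v)\omega'$. Shrinking the translate towards a minimizer of $f_v$ shows that $\rho(v^-)\omega'$ is at least the length of $I\cap(-\infty,0]$. Likewise, $\rho(v^+)\omega'$ is at least the length of $I\cap[1,\infty)$. These lengths sum to at least $\rho(v)\omega'-1$, which proves the claim.

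Since $\rho=1$ at the root and $\rho=0$ at the leaves, there are at least $\omega$ non-leaf nodes. ∎

*Proof of Theorem 1.* For a rational matrix $M$ with independent columns, let $\lambda(M)$ be the minimum of $\|M\pi\|_\infty$ over nonzero integer vectors $\pi$. For every constant $\gamma\ge1$, it is NP-hard to distinguish $\lambda(M)\le1$ from $\lambda(M)>\gamma$ [6]. We take $\gamma=4k$.

Let $M$ have $d$ rows. We may assume that $M$ is square. To arrange this, append integer columns forming a basis of the orthogonal complement of its column space, each multiplied by $2\gamma d$. A lattice vector that uses a new column has Euclidean norm at least $2\gamma d$, so both cases are preserved.

Let $\Sigma$ be the simplex whose vertices are $0$ and the rows of $M/4$. Put
$$\mathcal S=\prod_{j=1}^d\big(\tfrac12e^j+\Sigma\big),\qquad \mathcal P=\mathcal S\times\mathcal R_k.$$
Let $T$ be the tree $\Pi_k$ applied to the factor $\mathcal R_k$. It refutes $\mathcal P$, and inequalities for $\mathcal P$ can be computed in polynomial time.

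Suppose that $\|M\pi\|_\infty\le1$ for a nonzero integer vector $\pi$. After dividing by the greatest common divisor, some $\pi_j$ is odd. On the $j$th factor of $\mathcal S$, the branching function $\pi^\top p-(\pi_j-1)/2$ takes values in $[\frac14,\frac34]$. This gives case 1.

Suppose instead that $\lambda(M)>4k$. Then $\Sigma$ has width greater than $k$ in every nonzero integer direction. Widths add over products, so the same holds for $\mathcal S$. Lemma 1 and (F2) give $\tau(\mathcal P)=k$, which is case 2. ∎

A single exchange does not take the problem out of NP.

**Proposition 1.** *(TCP$_1$) is NP-complete. In fixed dimension it is solvable in polynomial time.*

*Proof.* Hardness follows from Theorem 1. Single drops can be tested by linear programming. If none works, the answer is 'yes' exactly when some tree
$$T'=\mathrm{drop}(\mathrm{exchange}(T,v,f),v')$$
is a refutation. In that case $v$ is a non-leaf node of $T'$, since otherwise the drop alone would work.

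Fix $v$ and $v'$. Leaves of $T'$ that are not below $v$ do not depend on $f$. For a leaf $\ell$ below $v$, let $\mathcal Q'(\ell)$ be its polyhedron with the inequality at $v$ omitted. Then $\ell$ is empty exactly when $f>0$ on $\mathcal Q'(\ell)$, or $f<1$ on $\mathcal Q'(\ell)$, according to its side of $v$.

Each $\mathcal Q'(\ell)$ is generated by points and rays of polynomial encoding size. The conditions are therefore linear inequalities in the coefficients of $f$, each of polynomial size. Strict inequalities can be made weak by clearing denominators and using integrality. If such a system has an integer solution, it has one of polynomial size [14, Chapter 17]. This proves membership in NP. In fixed dimension the system can be written down in polynomial time and solved by Lenstra's algorithm [10]. ∎

Next we give the sharp form of [13, Theorem 2].

**Theorem 2.** *For every $n\ge2$, there is a polytope $\mathcal P\subseteq[0,1]^n$ with a refutation $T$ such that*

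1. *$|T|=2^{n+1}-1$;*
2. *no drop or replace operation compresses $T$;*
3. *$\mathcal P$ has a refutation of size five.*

*Proof.* Let $\mathcal P=[0,1]^{n-2}\times\mathcal S_0$, and let $T$ be the complete tree that branches on $x_1,\dots,x_n$ in this order. Its leaves are empty and its other nodes are not, so no drop is possible.

A replace operation can reduce the size only at depth at most $n-2$. Every node at such a depth contains $\{p\}\times\mathcal S_0$ for an integer vector $p$. By the example in Section 2, no single disjunction refutes this set. The same example gives the refutation of size five. ∎

Five cannot be lowered, since a refutation with at most three nodes is reachable by one operation at the root.

## 4 Undecidability with two exchanges

With one unknown disjunction, emptiness of a leaf is a linear condition. With two, it can express multiplication. This leads to our main result.

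**Theorem 3.** *Let $E\subseteq\mathbb Z_{\ge0}$ be recursively enumerable. There are an integer $n$, a tree $T$ of variable disjunctions, and an algorithm that maps each $N\in\mathbb Z_{\ge0}$ to a rational polytope $\mathcal P_N\subseteq[-1,2]^n$ refuted by $T$, with the following properties.*

1. *If $N\in E$, then two exchanges and one drop turn $T$ into a smaller refutation of $\mathcal P_N$, and both intermediate trees are refutations.*
2. *If $N\notin E$, then $T$ is a smallest refutation of $\mathcal P_N$.*

*In particular, (TCP$_*$) and every (TCP$_s$) with $s\ge2$ are undecidable, even for a fixed dimension and a fixed tree.*

The main difficulty is part 2, which must exclude trees of every shape and with arbitrary coefficients. We handle it by showing that a tree which meets a hiding set bound exactly is rigid.

### 4.1 Trees that meet a hiding set bound

Call a finite set $H\subseteq\mathbb Z^n$ with $|H|\ge2$ **well hidden** by $\mathcal P$ if $(2h+h')/3\in\mathcal P$ for all distinct $h,h'\in H$. Call $p\in\mathbb Z^n$ a **twin** of $h\in H$ if $(p+h')/2\in\mathcal P$ for all $h'\in H\setminus\{h\}$. By convexity, each point of a well hidden set is its own twin.

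**Lemma 2.** *Let $H$ be well hidden by $\mathcal P$, and take a refutation of $\mathcal P$ with at most $|H|$ leaves.*

(a) *Each leaf cell contains exactly one point of $H$, together with all twins of that point.*

(b) *For each non-leaf node $v$, there are $h_v^-,h_v^+\in H\cap C(v)$ such that $f_v=0$ on all twins of $h_v^-$ and $f_v=1$ on all twins of $h_v^+$.*

(c) *The pairs $\{h_v^-,h_v^+\}$ are distinct and form the edge set of a spanning tree on $H$.*

*Proof.* (a) By (F1), the points of $H$ occupy different leaves, so they occupy all leaves. Again by (F1), a twin of $h$ cannot share a leaf with any other point of $H$.

(b) Write $f=f_v$. Let $H^-$ and $H^+$ be the points of $H\cap C(v)$ with $f\le0$ and $f\ge1$, respectively. Both sets are nonempty by (a).

Given $h\in H^+$, start at the child $f\le0$ of $v$ and descend along the inequalities that $h$ satisfies. Let $\varphi(h)\in H^-$ be the point of $H$ in the leaf reached. The point $h$ satisfies all inequalities of this leaf cell except the one at $v$. Each twin $p$ of $\varphi(h)$ satisfies all of them. Since the leaf is empty,
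$$f>0\ \text{ on }\ [p,h]\cap\mathcal P\qquad\text{for every twin $p$ of $\varphi(h)$.}\tag{1}$$

Write $\max_{H^-}f=-s$ and $\min_{H^+}f=1+t$, where $s,t\ge0$. Choose $h\in H^+$ with $f(h)=1+t$. Applying (1) to $(2\varphi(h)+h)/3$ gives $-2s+1+t>0$. By integrality, $t\ge2s$. The same argument for $1-f$ gives $s\ge2t$. Hence $s=t=0$ and $f(h)=1$.

Set $h_v^-=\varphi(h)$, and let $p$ be a twin of this point. Then $f(p)\le0$ by (a), while (1) applied to $(p+h)/2$ gives $f(p)>-1$. Thus $f(p)=0$. The point $h_v^+$ is found in the same way from $1-f$.

(c) By induction from the leaves, the pairs in the two subtrees below $v$ form spanning trees on $H^-$ and $H^+$. The pair at $v$ joins them. ∎

### 4.2 Diophantine equations as bilinear inequalities

Let $\mathcal A=\{(a_0,\dots,a_m)\in\mathbb Z_{\ge0}^{m+1}:a_0=1\}$ and $e^0=(1,0,\dots,0)$. A **test** is a quadruple $(\alpha,\beta,\gamma,\delta)$ of rational vectors in $[0,1]^{m+1}$. A pair $(a,b)\in\mathcal A^2$ **passes** the test if
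$$(\alpha^\top a)(\beta^\top b)>(\gamma^\top a)(\delta^\top b).$$
We number tests from 3, because the indices 1 and 2 have another use below.

**Lemma 3.** *For each recursively enumerable $E$, there are integers $m,K$ and an algorithm that maps $N$ to tests numbered $3,\dots,K$ such that*

(a) *some pair in $\mathcal A^2$ passes all tests if and only if $N\in E$;*

(b) *every pair $(a,e^0)$ with $a\in\mathcal A$ passes tests $3,\dots,K-1$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [12], there are polynomials $F,G$ with nonnegative integer coefficients such that $N\in E$ exactly when $F(N,\cdot)=G(N,\cdot)$ is solvable in nonnegative integers.

Introduce unknowns for $1$, for $N$, and for every sum and product used in evaluating $F$ and $G$. We obtain an equivalent system in $\xi_1,\dots,\xi_m\in\mathbb Z_{\ge0}$. It consists of $\xi_1=1$ and equations of the forms
$$(N\xi_1)\xi_1=\xi_2,\qquad(\xi_i+\xi_j)\xi_1=\xi_l,\qquad\xi_i\xi_j=\xi_l.$$
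The numbers of unknowns and equations do not depend on $N$. Each displayed equation reads $L(\xi)L'(\xi)=L''(\xi)$, where $L,L',L''$ are homogeneous linear forms with nonnegative integer coefficients. Write $L(a)$ for $L(a_1,\dots,a_m)$.

For $i=1,\dots,m$, impose
$$(a_i+1)\cdot1>a_1b_i,\qquad 1\cdot(b_i+1)>a_ib_1.\tag{2}$$
For each equation $LL'=L''$, impose
$$\begin{aligned}(L''(a)+1)\cdot1&>L(a)L'(b),\\(L(a)+1)(L'(b)+1)&>\big(L(a)+L'(a)+L''(a)\big)\,b_1.\end{aligned}\tag{3}$$
The last inequality, numbered $K$, is
$$a_1b_1>0\cdot0.\tag{4}$$
Each inequality becomes a test after writing the constant $1$ as $a_0$ or $b_0$ and dividing its four coefficient vectors by a common positive number.

If $b=e^0$, the right sides of (2) and (3) vanish and the left sides are positive. This proves (b).

If $\xi$ solves the system, then $a=b=(1,\xi)$ passes every test. Conversely, let $(a,b)$ pass every test. By (4), $a_1,b_1\ge1$. Then (2) and integrality give
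$$a_i\ge a_1b_i\ge b_i\ge a_ib_1\ge a_i.$$
Hence $a=b$, and the case $i=1$ gives $a_1=1$. Now (3) says $L''(a)+1>L(a)L'(a)>L''(a)-1$. So $(a_1,\dots,a_m)$ solves the system, which proves (a). ∎

### 4.3 The polytope

Fix $N$ and its tests. We use coordinates
$$(x,y,u,w,z)\in\mathbb R^{m+1}\times\mathbb R^{m+1}\times\mathbb R\times\mathbb R\times\mathbb R^K,$$
so $n=2m+K+4$. Denote the corresponding unit vectors by $X_i,Y_i,U,W,Z_j$, where $0\le i\le m$ and $1\le j\le K$.

The left column below lists a set $H\subseteq\{0,1\}^n$ of $K+5$ points. The right column defines a set $B(h)\ni h$ for each of them. The indices $i$ and $j$ run over their full ranges.

| $h\in H$ | elements of $B(h)-h$ |
|---|---|
| $0$ | $0,\ U,\ W$ |
| $X_0$ | $0,\ W,\ Z_j$ |
| $Y_0$ | $0,\ U,\ Z_j$ |
| $X_0+U$ | $0,\ W,\ Z_j,\ X_i,\ Z_1-Y_i$ |
| $Y_0+W$ | $0,\ U,\ Z_j,\ Y_i,\ Z_2-X_i$ |
| $Z_l\quad(1\le l\le K)$ | $0,\ U,\ W,\ -X_i,\ -Y_i$ |

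Let $\mathcal P=\mathcal P_N$ be the convex hull of the following generators.

- **Pair points:** $(2h+h')/3$ and $(p+h')/2$, for all distinct $h,h'\in H$ and all $p\in B(h)$.
- **Test points:** for $j=3,\dots,K$, with test $j$ equal to $(\alpha,\beta,\gamma,\delta)$, the two points
$$(\alpha,-\delta,\tfrac12,\tfrac12,e^j)\quad\text{and}\quad(-\gamma,\beta,\tfrac12,\tfrac12,e^j).$$

Let $I_j$ be the segment joining the two points of test $j$.

An inequality description of $\mathcal P$ can be computed from this list, and $\mathcal P\subseteq[-1,2]^n$. By construction, $H$ is well hidden and each point of $B(h)$ is a twin of $h$.

Put $\Delta=\operatorname{conv}\{0,e^1,\dots,e^K\}$. Every point of every $B(h)$ has $u,w\in\{0,1\}$ and has $z$ equal to a vertex of $\Delta$. Thus $u,w\in[0,1]$ and $z\in\Delta$ throughout $\mathcal P$.

The segments $I_j$ encode the tests as follows.

**Lemma 4.** *Let $a,b\in\mathcal A$, $f=a^\top x$ and $g=b^\top y$. If $(a,b)$ passes test $j$, then $\lambda f+g>0$ on $I_j$ for some $\lambda>0$. If it fails, then some point of $I_j$ has $f\le0$ and $g\le0$.*

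*Proof.* Put $t_1=\alpha^\top a$, $t_2=\beta^\top b$, $t_3=\gamma^\top a$ and $t_4=\delta^\top b$. These numbers are nonnegative, and $(f,g)$ equals $(t_1,-t_4)$ and $(-t_3,t_2)$ at the ends of $I_j$.

If $t_1t_2>t_3t_4$, choose $\lambda$ with $t_4/t_1<\lambda<t_2/t_3$, reading $t_2/0$ as $\infty$. Now suppose that $t_1t_2\le t_3t_4$. If $t_1=0$, the first endpoint works. Otherwise the point of $I_j$ with $f=0$ has $g=(t_1t_2-t_3t_4)/(t_1+t_3)\le0$. ∎

### 4.4 From solutions to trees

For $a,b\in\mathcal A$, define a tree $T(a,b)$ with $K+5$ leaves.

1. Branch on $f=a^\top x$ at the root. On the side $f\ge1$, branch on $u$.
2. On the side $f\le0$, branch on $g=b^\top y$. On the side $g\ge1$, branch on $w$.
3. On the side $g\le0$, branch on $z_1,\dots,z_K$ in turn, always continuing on the side $z_j\le0$. Let $\ell_j$ be the leaf given by $z_j\ge1$, and let $\ell_0$ be the remaining leaf.

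**Lemma 5.** *If a leaf of $T(a,b)$ is nonempty, then it is $\ell_j$ for a test $j$ that $(a,b)$ fails, and $0<u<1$ on $\mathcal Q(\ell_j)$.*

*Proof.* Each leaf polyhedron lies in a face of $\mathcal P$ on which $u$ or $w$ is fixed to $0$ or $1$, or on which $z$ is fixed to a vertex of $\Delta$. Such a face is the convex hull of the generators in it.

A pair point is a proper convex combination of some $p\in B(h)$ and some $h'\in H\setminus\{h\}$. It lies in one of these faces only if $p$ and $h'$ both have the fixed value. We check the faces in turn.

*The faces $u=0$ and $u=1$.* They contain no test points. From the table, $f\le0$ on $B(h)$ unless $h\in\{X_0,X_0+U\}$. On $B(X_0)$ we have $f=1$ and $u=0$, and on $B(X_0+U)$ we have $u=1$.

Suppose that $p$ and $h'$ have the same value of $u$. Then $h\ne X_0+U$, since no other point of $H$ has $u=1$. Thus $f(p)\le1$ and $f(h')\le1$. Equality in both would require $h=X_0$ and $h'=X_0+U$, for which the values of $u$ differ. Hence $f<1$ on both faces, and the two leaves below $f\ge1$ are empty.

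*The faces $w=0$ and $w=1$.* By the symmetric argument, $g<1$ on both. The two leaves below $g\ge1$ are empty.

*The face $z=0$.* It contains no test points. Every point of a set $B(h)$ with $z=0$ has $f,g\ge0$, and it has $f+g\ge1$ unless $h=0$. Since $h\ne h'$, we get $f+g>0$ on this face. So $\ell_0$ is empty.

*The face $z=e^j$.* A pair point in this face has $h'=Z_j$, and $p$ is one of
$$X_0+Z_j,\quad X_0+U+Z_j,\quad Y_0+Z_j,\quad Y_0+W+Z_j,$$
or $X_0+U+Z_1-Y_i$ if $j=1$, or $Y_0+W+Z_2-X_i$ if $j=2$. The possible values of $(f,g)$ at the pair point are therefore
$$(\tfrac12,0),\qquad(0,\tfrac12),\qquad(\tfrac12,-\tfrac{b_i}2)\ \text{ if }j=1,\qquad(-\tfrac{a_i}2,\tfrac12)\ \text{ if }j=2.$$
It follows that $\lambda f+g>0$ on the whole face in each of these cases:

- $j=1$ and $\lambda$ is sufficiently large;
- $j=2$ and $\lambda>0$ is sufficiently small;
- $j\ge3$, test $j$ is passed, and $\lambda$ comes from Lemma 4.

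In these cases $\ell_j$ is empty, because $f,g\le0$ on its cell.

Finally, suppose that test $j\ge3$ is failed. All pair points in the face have $f+g>0$. So a point of $\mathcal Q(\ell_j)$, written as a convex combination of generators, puts positive weight on a test point. Test points have $u=\frac12$, and therefore $0<u<1$. ∎

### 4.5 From trees to solutions

**Lemma 6.** *If $\tau(\mathcal P)\le K+5$, then some pair in $\mathcal A^2$ passes all tests.*

*Proof.* Take any refutation with at most $K+5=|H|$ leaves, and choose pairs $\{h_v^-,h_v^+\}$ as in Lemma 2. The function $f_v$ is constant on each of $B(h_v^-)$ and $B(h_v^+)$. Call $v$ **central** if its pair is contained in $\{0,X_0,Y_0\}$.

*Step 1: There are exactly two central nodes, and their functions depend only on $(x,y)$.*

The pair of a non-central node contains $X_0+U$, $Y_0+W$, or some $Z_l$. By the table, its function then depends only on $u$, only on $w$, or only on $z$, respectively. In particular, it takes the same value at $0$, $X_0$ and $Y_0$.

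These three points lie in different leaves. So there is a node $v_1$ where one of them separates from the other two, and a descendant $v_2$ where the other two separate. Both nodes must be central. A spanning tree has at most two edges within a set of three vertices, so by Lemma 2(c) there are no other central nodes.

Any two of the first three rows of the table together contain $U$, $W$ and all $Z_j$. Hence $f:=f_{v_1}$ and $g:=f_{v_2}$ depend only on $(x,y)$. By passing to $1-f$ or $1-g$ if needed, we assume that $f(0)\le0$ and $g(0)\le0$.

*Step 2: The path to the leaf of $Z_j$.*

A non-central function that depends only on $u$ takes the values $0$ and $1$ on its pair. It therefore separates $Z_j$ from $Z_j+U$. These two points share a leaf by Lemma 2(a), so no such node lies on the path to that leaf. The same holds for $w$.

Thus every inequality on this path either involves only $z$ and holds at $z=e^j$, or is $f\le0$ at $v_1$, or is $g\le0$ at $v_2$. Let $\mathcal F_j$ be the projection of $\mathcal P\cap\{z=e^j\}$ onto the $(x,y)$-space. Since the leaf is empty, we obtain:

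> $(\ast)$ Each point of $\mathcal F_j$ violates the inequality of a central node on the path to the leaf of $Z_j$. In particular, it has $f>0$ or $g>0$.

The pair points with $h'=Z_1$ and $h'=Z_2$ show that, for all $i$,
$$\tfrac12X_0,\ \tfrac12Y_0\in\mathcal F_1\cap\mathcal F_2,\qquad\tfrac12(X_0-Y_i)\in\mathcal F_1,\qquad\tfrac12(Y_0-X_i)\in\mathcal F_2.\tag{5}$$

*Step 3: The central functions are $a^\top x$ and $b^\top y$ for some $a,b\in\mathcal A$.*

Suppose that $v_1$ separates $0$ from $X_0$ and $Y_0$. Then $v_2$ is on the side $f\ge1$, so it is not on the path to any $Z_j$. By $(\ast)$ and (5), $f>0$ at both points $\pm\frac12(X_0-Y_0)$. This contradicts $f(0)\le0$.

So $v_1$ separates $X_0$ or $Y_0$ from the other two points. This step uses only the pair points, which are symmetric under swapping $(x,u,z_1)$ with $(y,w,z_2)$. We may therefore assume that $v_1$ separates $X_0$. Lemma 2(b) then gives
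$$f(X_0)=1,\qquad f(0)\le0,\qquad f(Y_0)\le0,\qquad g(0)=0,\qquad g(Y_0)=1.$$
Since $f(\frac12Y_0)\le0$, statement $(\ast)$ shows that $v_2$ lies on the path to $Z_1$. Its ancestor $v_1$ does too. The twins $Z_1-X_i$ and $Z_1-Y_i$ follow the same path, so
$$f(-X_i),\ f(-Y_i),\ g(-X_i),\ g(-Y_i)\le0\qquad\text{for all }i.\tag{6}$$

At $\frac12(Y_0-X_i)$ we now have $f\le0$. By $(\ast)$ and (5), $g>0$ there, which means $1+g(-X_i)>0$. With (6) and integrality, this gives $g(-X_i)=0$. Hence $g=b^\top y$, where $b_0=1$ and $b\ge0$ by (6).

It follows that $g\le0$ at $\frac12X_0$ and at $\frac12(X_0-Y_i)$. By $(\ast)$ and (5), we get $1+f(0)>0$ and $1+f(-Y_i)>0$. So $f(0)=f(-Y_i)=0$. Hence $f=a^\top x$, where $a_0=1$ and $a\ge0$ by (6).

*Step 4: All tests are passed.*

For $j\ge3$, the segment $I_j$ lies in $\mathcal P\cap\{z=e^j\}$. By $(\ast)$, none of its points has both $a^\top x\le0$ and $b^\top y\le0$. Lemma 4 shows that $(a,b)$ passes test $j$. ∎

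*Proof of Theorem 3.* Let $T^+(a,b)$ be $T(a,b)$ with an additional branching on $u$ at $\ell_K$. Set $T=T^+(e^0,e^0)$. This tree has $K+6$ leaves, uses only variable disjunctions, and does not depend on $N$. By Lemmas 3(b) and 5, the tree $T^+(a,e^0)$ refutes $\mathcal P_N$ for every $a\in\mathcal A$. In particular, $T$ does.

Suppose that $N\in E$, and let $(a,b)$ pass all tests. The sequence
$$T=T^+(e^0,e^0),\quad T^+(a,e^0),\quad T^+(a,b),\quad T(a,b)$$
consists of two exchanges and one drop. The last two trees are refutations by Lemma 5. This proves part 1.

If $N\notin E$, then Lemmas 3(a) and 6 give $\tau(\mathcal P_N)\ge K+6$. This proves part 2. The final assertion follows by choosing an undecidable recursively enumerable set $E$. ∎

### 4.6 Binary programs

Lemma 2 also lets us move the construction into the unit cube.

**Corollary 1.** *There are an integer $n'$ and a tree $T'$ of variable disjunctions for which the following problem is undecidable: given a rational polytope in $[0,1]^{n'}$ refuted by $T'$, is $T'$ a smallest refutation?*

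*Proof.* Take $E$ undecidable and put $k=K+5$. The integer linear map $\sigma(p,q,r)=p+q-r$ sends $[0,1]^{3n}$ onto $[-1,2]^n$. Let
$$\widehat{\mathcal P}=[0,1]^{3n}\cap\sigma^{-1}(\mathcal P_N),$$
so that $\sigma(\widehat{\mathcal P})=\mathcal P_N$. Composing branching functions with $\sigma$ shows that $\tau(\widehat{\mathcal P})\le\tau(\mathcal P_N)$.

Conversely, take a refutation of $\widehat{\mathcal P}$ with at most $k$ leaves. The set $\{(h,0,0):h\in H\}$ is well hidden by $\widehat{\mathcal P}$, and every binary point of $\sigma^{-1}(h)$ is a twin of $(h,0,0)$. These binary points affinely span $\sigma^{-1}(h)$. Indeed, in each coordinate the value $0$ has preimages $(0,0,0),(1,0,1),(0,1,1)$, and the value $1$ has preimages $(1,0,0),(0,1,0),(1,1,1)$.

By Lemma 2(b), the linear part of each branching function $\hat f$ vanishes on $\ker\sigma$. Hence $\hat f=f\circ\sigma$ for the branching function $f(p)=\hat f(p,0,0)$. These functions $f$ form a refutation of $\mathcal P_N$ with at most $k$ leaves.

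Thus $\tau(\widehat{\mathcal P})\le k$ exactly when $N\in E$. Now apply $T'=\Pi_{k+1}$ to $\widehat{\mathcal P}\times\mathcal R_{k+1}$. By (F2), it is a smallest refutation exactly when $N\notin E$. ∎

**Corollary 2.** *There are $n'$ and $\varepsilon>0$ such that the following hold for rational polytopes $\mathcal P\subseteq[0,1]^{n'}$ without integer points.*

1. *No algorithm, regardless of running time, always outputs a number between $\tau(\mathcal P)$ and $(1+\varepsilon)\tau(\mathcal P)$.*
2. *There is no computable function $\Phi$ such that every $\mathcal P$ of encoding size $L$ has a smallest refutation with all coefficients at most $\Phi(L)$ in absolute value.*

*Proof.* The proof of Corollary 1 shows that no algorithm distinguishes $\tau\le k$ from $\tau=k+1$. This gives part 1 for any $0<\varepsilon<1/k$. If $\Phi$ existed, we could distinguish the two cases by checking the finitely many trees with at most $k$ leaves and coefficients bounded by $\Phi(L)$. ∎

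## 5 Conclusion & Future Work

The number of exchanged disjunctions determines the complexity of compressing a refutation. The problem is polynomial with none, NP-complete with one, and undecidable with two or more. In the original model of [13], no polynomial-time algorithm improves on the trivial approximation guarantee unless P = NP.

Three questions remain. First, our dimension depends on a Diophantine description of an undecidable set. What is the least dimension in which $\tau$ is not computable? Second, by [4] one can compute $\tau$ for polytopes up to a factor $O(n)$, while Corollary 2 excludes a factor $1+\varepsilon$. Is some constant factor achievable? Third, does Theorem 1 hold for polytopes in the unit cube?
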